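# A short proof of the extremal index formula for periodic moving averages with regularly varying tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Martins and Ferreira (2004) on the extremal index of $X_n=\sum_{j\in\mathbb Z}c_jZ_{n-j}$. The innovations are independent and periodic in law, with balanced and equivalent tails that vary regularly with exponent $-\alpha$. We assume that $\sum_j|c_j|^\delta<\infty$ for some $0<\delta<\alpha$, $\delta\le1$, and that the denominator of the formula is not zero. A deterministic inequality shows that $X_n^+$ differs from the moving maximum $\sup_j(c_jZ_{n-j})^+$ by a variable with finite moments of all positive orders below $2\alpha$. The theorem then reduces to a computation with independent events. No truncation of the series, mixing condition or point process is needed.

*MSC:* 60G70

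*Keywords:* Periodic moving averages, moving maxima, extremal index, regular variation

## 1 Introduction

Consider the moving average sequence $\mathbf X=\{X_n\}_{n\ge1}$ given by

$$X_n=\sum_{j=-\infty}^{\infty}c_jZ_{n-j},\tag{1.1}$$

where the real variables $Z_k$, $k\in\mathbb Z$, are independent and $Z_{k+T}$ has the law of $Z_k$ for a fixed integer $T\ge1$. Throughout we suppose that, for some $\alpha>0$ and all $i$,

$$\overline F_i(x)=P(|Z_i|>x)\ \text{ is regularly varying with exponent }-\alpha,\tag{1.2}$$

and that, for all $i,j$, as $x\to\infty$,

$$\frac{P(Z_i>x)}{\overline F_i(x)}\to p_i,\qquad \frac{P(Z_i<-x)}{\overline F_i(x)}\to q_i=1-p_i,\tag{1.3}$$

$$\frac{P(Z_i>x)}{P(Z_j>x)}\to\gamma^{(+)}_{i,j}\in(0,\infty),\qquad \frac{P(Z_i<-x)}{P(Z_j<-x)}\to\gamma^{(-)}_{i,j}\in(0,\infty).\tag{1.4}$$

The coefficients may have either sign and satisfy

$$\sum_{j=-\infty}^{\infty}|c_j|^\delta<\infty\quad\text{for some }0<\delta<\alpha,\ \delta\le1.\tag{1.5}$$

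We say that $\mathbf X$ has extremal index $\theta_{\mathbf X}$ if, for every $\tau>0$, there are levels $u_n$ such that

$$\frac nT\sum_{i=1}^TP(X_i>u_n)\to\tau,\tag{1.6}$$

and all such levels satisfy $P(\max_{1\le i\le n}X_i\le u_n)\to e^{-\theta_{\mathbf X}\tau}$.

For identically distributed innovations, the tail of (1.1) was obtained by Cline (1983) and the limit law of the maximum by Davis and Resnick (1985), who used point processes; see also Resnick (1987). That method was carried over to innovations with varying scale by Niu (1997), and to weakly dependent ones by Krizmanić (2026). Other routes to the extremal index use local mixing conditions (Chernick *et al.* (1991)) or the tail process (Meinguet and Segers (2010)). The periodic case is the main theorem, Theorem 3.1, of Martins and Ferreira (2004) in *SORT* 28 (2), where it is proved with periodic versions of the mixing conditions.

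The proofs known to us at this level of generality have three stages. They treat moving averages of finite order, estimate the tail of the discarded part of the series, and interchange two limits. The second stage usually rests on truncated moments and Karamata's theorem, with a further argument when $\alpha\ge1$.

Our aim is to prove the theorem of Martins and Ferreira without these stages. Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. We apply to the whole series the inequality

$$\Bigg(\Big(\sum_jy_j\Big)^{+}-\sup_jy_j^+\Bigg)^2\le\sum_{j\ne k}|y_j||y_k|,\tag{1.7}$$

which holds for every absolutely summable real sequence. For $y_j=c_jZ_{n-j}$, each product on the right has independent factors, and so has moments of all positive orders below $\alpha$. The square on the left doubles this range, which makes the error negligible by Markov's inequality.

Several ideas involved here are older.

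- That a heavy-tailed sum is large because of one term is the classical principle of a single big jump.
- Removing the leading terms is known to improve integrability in the series representation of stable laws; see Samorodnitsky and Taqqu (1994) and Lemma 3.4 of Forsström and Steif (2019).
- The negligibility of off-diagonal products appears in the study of sample covariances by Davis and Resnick (1985).
- Moving averages and moving maxima are known to share extremal characteristics; see Mikosch and Zhao (2014).
- Krizmanić (2020) compares the maxima of finite order moving averages with the weighted maxima of innovations that occur in our proof of Theorem 2.2.

What we add is the use of (1.7) to pass directly from the infinite moving average to the moving maximum, a step that we have not found in earlier work.

Section 2 states the approximation and the extremal behaviour of the moving maximum, and Section 3 states the theorem. All proofs are collected in the Appendix. The only result quoted there from the theory of regular variation is Potter's inequality.

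## 2 First results

We measure all tails against $\overline F=\overline F_1$. The numbers $a_k=p_1\gamma^{(+)}_{k,1}$ and $b_k=q_1\gamma^{(-)}_{k,1}$ are $T$-periodic in $k$, and (1.2)–(1.4) give, for every real $c$,

$$\lim_{x\to\infty}\frac{P(cZ_k>x)}{\overline F(x)}=a_k(c^+)^\alpha+b_k(c^-)^\alpha.\tag{2.1}$$

Let $a$ and $b$ be the averages of $a_k$ and $b_k$ over one period, and let $C_\pm=\max_jc_j^\pm$. Put

$$A=aC_+^\alpha+bC_-^\alpha,\qquad B_i=\sum_j\big\{a_{i-j}(c_j^+)^\alpha+b_{i-j}(c_j^-)^\alpha\big\},$$

$$B=\frac1T\sum_{i=1}^TB_i=a\sum_j(c_j^+)^\alpha+b\sum_j(c_j^-)^\alpha .$$

The moving maximum associated with $\mathbf X$, and the error made in using it, are

$$Y_i=\sup_j\,(c_jZ_{i-j})^+,\qquad D_i=|X_i^+-Y_i|.$$

The first result says that the error has a lighter tail than the innovations.

**Theorem 2.1** *Under (1.2)–(1.5), the series (1.1) converges absolutely a.s., and $ED_i^\beta<\infty$ for $0<\beta<2\alpha$. In particular, for every $\epsilon>0$,*

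$$\sup_iP(D_i>\epsilon x)=o(\overline F(x)),\qquad x\to\infty.\tag{2.2}$$

An exceedance of the moving maximum is a union of events that each involve one innovation. Its probability can therefore be computed directly.

**Theorem 2.2** *Under (1.2)–(1.5):*

*(i) $P(Y_i>x)/\overline F(x)\to B_i$ as $x\to\infty$, for each $i$;*

*(ii) if $n\overline F(u_n)\to\lambda\in(0,\infty)$, then $P(\max_{1\le i\le n}Y_i\le u_n)\to e^{-\lambda A}$.*

## 3 Main result

To state the formula as Martins and Ferreira (2004) give it, let $\gamma_{i,1}=\lim_{x\to\infty}\overline F_i(x)/\overline F(x)=a_i+b_i$ and

$$c_s^\pm(\alpha)=\sum_{j=-\infty}^\infty\Big((c^\pm_{jT+s})^\alpha-\max_{l>jT+s}(c_l^\pm)^\alpha\Big)^+,\qquad s=0,\dots,T-1.$$

**Theorem 3.1** *Let $\mathbf X$ be defined by (1.1), and assume (1.2)–(1.5). Both statements of Theorem 2.2 hold with $X_i$ in place of $Y_i$. If $B>0$, then $\mathbf X$ has extremal index*

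$$\theta_{\mathbf X}=\frac AB=\frac{\displaystyle\sum_{i=1}^T\gamma_{i,1}\Big\{p_i\sum_{s=0}^{T-1}\gamma^{(+)}_{i-s,i}\,c_s^+(\alpha)+q_i\sum_{s=0}^{T-1}\gamma^{(-)}_{i-s,i}\,c_s^-(\alpha)\Big\}}{\displaystyle\sum_{i=1}^T\gamma_{i,1}\Big\{p_i\sum_{s=0}^{T-1}\gamma^{(+)}_{i-s,i}\sum_j(c^+_{jT+s})^\alpha+q_i\sum_{s=0}^{T-1}\gamma^{(-)}_{i-s,i}\sum_j(c^-_{jT+s})^\alpha\Big\}}.\tag{3.1}$$

The last denominator equals $TB$, so the condition $B>0$ only requires the formula to be defined. Martins and Ferreira take $\delta<\min\{\alpha,1\}$, which (1.5) includes. Theorem 3.1 thus contains their theorem in full.

The form $A/B$ also shows that periodicity affects the extremal index only through the number $a/(a+b)$. The index is the same as for identically distributed innovations with this tail balance parameter.

## 4 Appendix

Potter's inequality (Bingham *et al.* (1987), Theorem 1.5.6) states that for each $\eta>0$ there is $x_0$ such that

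$$\tfrac12\,t^{-\alpha-\eta}\le\overline F(tx)/\overline F(x)\le2\,t^{-\alpha+\eta},\qquad t\ge1,\ x\ge x_0 .$$

There are at most $T$ distinct functions $\overline F_k$, and each is $O(\overline F)$. Taking $x=x_0$ therefore gives

$$\max_kE|Z_k|^r<\infty\quad(0<r<\alpha),\qquad x^{-\beta}=o(\overline F(x))\quad(\beta>\alpha).\tag{4.1}$$

For $c_j\ne0$, use the upper bound at the point $x/C$, with $C=\max_l|c_l|$, $t=C/|c_j|$ and $\eta=\alpha-\delta$. Since $\overline F(x/C)=O(\overline F(x))$, there are constants $K$ and $x_1$ such that

$$P(|c_jZ_k|>x)\le K|c_j|^\delta\,\overline F(x),\qquad j,k\in\mathbb Z,\ x\ge x_1.\tag{4.2}$$

*Proof (Theorem 2.1).* We first prove (1.7). Let $y_m$ be a term of largest modulus, and put

$$S=\sum_jy_j,\qquad Y=\sup_jy_j^+,\qquad R=\sum_{j\ne m}|y_j|.$$

If $y_m\ge0$, then $Y=y_m$ and $|S^+-Y|\le|S-y_m|\le R$. If $y_m<0$, both $S^+$ and $Y$ lie in $[0,R]$, so again $|S^+-Y|\le R$. By the choice of $m$, we have $\sum_{k\ne j}|y_k|\ge R$ for every $j$. Hence

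$$\sum_j|y_j|\sum_{k\ne j}|y_k|\ge R\sum_j|y_j|\ge R^2\ge(S^+-Y)^2 .$$

Now choose $r$ with $\max\{\delta,\beta/2\}\le r<\alpha$, and let $\rho=\min\{r,1\}$, so that $\rho\ge\delta$. For a nonnegative variable $W$ write $N(W)=(EW^r)^{\rho/r}$. This functional is multiplicative on independent factors. It is countably subadditive, by monotone convergence together with Minkowski's inequality if $r\ge1$, or with $(v+w)^r\le v^r+w^r$ if $r<1$.

Take $y_j=c_jZ_{i-j}$. By (1.5) and (4.1),

$$N\Big(\sum_j|y_j|\Big)\le\sum_jN(|y_j|)=\sum_j|c_j|^\rho N(|Z_{i-j}|)<\infty,$$

so (1.1) converges absolutely a.s. Then (1.7) gives

$$N(D_i^2)\le\sum_{j\ne k}N(|y_j|)\,N(|y_k|)\le\Big(\sum_jN(|y_j|)\Big)^2<\infty .$$

Thus $ED_i^{2r}<\infty$, and so $ED_i^\beta<\infty$. The law of $D_i$ is periodic in $i$, so (2.2) follows from Markov's inequality with any $\beta\in(\alpha,2\alpha)$ and from (4.1). □

*Proof (Theorem 2.2).* *(i)* Let $\sigma(x)=\sum_jP(c_jZ_{i-j}>x)$. By (2.1), (4.2) and dominated convergence, $\sigma(x)/\overline F(x)\to B_i$. For $x>0$, the event $\{Y_i>x\}$ is the union of the independent events $\{c_jZ_{i-j}>x\}$. Hence

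$$1-e^{-\sigma(x)}\le P(Y_i>x)\le\sigma(x),$$

and *(i)* follows because $\sigma(x)\to0$.

*(ii)* Since $\overline F$ is positive and nonincreasing, $u_n\to\infty$. For large $n$,

$$G_n:=\Big\{\max_{1\le i\le n}Y_i>u_n\Big\}=\bigcup_j\ \bigcup_{k=1-j}^{n-j}\{c_jZ_k>u_n\}.$$

We compare this event with

$$H_n:=\bigcup_j\ \bigcup_{k=1}^{n}\{c_jZ_k>u_n\}=\bigcup_{k=1}^n\big\{\max\{C_+Z_k^+,\,C_-Z_k^-\}>u_n\big\}.$$

For each $j$, the two ranges of $k$ differ in $2\min\{|j|,n\}$ indices. By (4.2) and dominated convergence,

$$|P(G_n)-P(H_n)|\le2K\,n\overline F(u_n)\sum_j|c_j|^\delta\min\{|j|/n,1\}\to0 .$$

The $n$ events in the last expression for $H_n$ are independent. Their probabilities $\pi_{n,k}$ are periodic in $k$, and (2.1) gives $n\pi_{n,k}\to\lambda(a_kC_+^\alpha+b_kC_-^\alpha)$. Therefore $\max_k\pi_{n,k}\to0$ and $\sum_{k=1}^n\pi_{n,k}\to\lambda A$, so that

$$1-P(H_n)=\prod_{k=1}^n(1-\pi_{n,k})\to e^{-\lambda A}.\qquad\square$$

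*Proof (Theorem 3.1).* For a finite nonempty index set $I$, $x>0$ and $0<\epsilon<1$, the definition of $D_i$ gives

$$P\Big(\max_{i\in I}Y_i>(1+\epsilon)x\Big)-\Delta\le P\Big(\max_{i\in I}X_i>x\Big)\le P\Big(\max_{i\in I}Y_i>(1-\epsilon)x\Big)+\Delta,$$

where $\Delta=|I|\sup_iP(D_i>\epsilon x)$. By (2.2), $\Delta=|I|\,o(\overline F(x))$. Also $\overline F((1\pm\epsilon)x)/\overline F(x)\to(1\pm\epsilon)^{-\alpha}$.

Take first $I=\{i\}$ with $x\to\infty$, and then $I=\{1,\dots,n\}$ with $x=u_n$, where $n\overline F(u_n)\to\lambda\in(0,\infty)$. Applying Theorem 2.2 and letting $\epsilon\to0$, we obtain

$$\frac{P(X_i>x)}{\overline F(x)}\to B_i,\qquad P\Big(\max_{1\le i\le n}X_i\le u_n\Big)\to e^{-\lambda A}.\tag{4.3}$$

Suppose that $B>0$. The nonincreasing function $T^{-1}\sum_{i=1}^TP(X_i>x)$ is asymptotic to $B\overline F(x)$, and hence is positive everywhere. So (1.6) forces $u_n\to\infty$, and is equivalent to $n\overline F(u_n)\to\lambda=\tau/B$.

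Such levels exist. Indeed, $u_n=\inf\{x>0:\overline F(x)\le\lambda/n\}$ tends to infinity and, for large $n$, satisfies $\overline F(u_n)\le\lambda/n<\overline F((1-\epsilon)u_n)$ for all $\epsilon\in(0,1)$. Regular variation then gives $n\overline F(u_n)\to\lambda$. The second limit in (4.3) now shows that $\theta_{\mathbf X}=A/B$.

It remains to identify the last fraction in (3.1). Multiplying the ratios that define the constants gives

$$\gamma_{i,1}\,p_i\,\gamma^{(+)}_{i-s,i}=a_{i-s},\qquad\gamma_{i,1}\,q_i\,\gamma^{(-)}_{i-s,i}=b_{i-s}.$$

For every $s$, their sums over $i=1,\dots,T$ are $Ta$ and $Tb$. The denominator is therefore $TB$, and the numerator is $Ta\sum_sc_s^+(\alpha)+Tb\sum_sc_s^-(\alpha)$.

Put $m_k^\pm=\max_{l\ge k}(c_l^\pm)^\alpha$. This tends to $C_\pm^\alpha$ as $k\to-\infty$ and to $0$ as $k\to\infty$, so

$$\sum_{s=0}^{T-1}c_s^\pm(\alpha)=\sum_{k\in\mathbb Z}\big((c_k^\pm)^\alpha-m^\pm_{k+1}\big)^+=\sum_{k\in\mathbb Z}\big(m_k^\pm-m_{k+1}^\pm\big)=C_\pm^\alpha .$$

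The numerator is thus $TA$. □
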